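# Bounding the Gap of the Attractive 2-Cover in Every External Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Every pairwise binary graphical model $G$ has an attractive 2-cover $G^2$, and Ruozzi and Jebara proved that $Z(G^2)\ge Z(G)^2$ for every external field. We ask how large the field can make the gap $Z(G^2)/Z(G)^2$. For strictly positive potentials, we show that the worst gap lies between $\Psi$ and $\Psi^2$, where $\Psi$ is the factor by which the zero-field partition function grows when all couplings are made attractive. Both exponents are optimal, and no field can do more than square the gap at zero field. The underlying inequality extends the correlation inequality of Ding, Song, and Sun to partition functions of frustrated models. As consequences, an exact sample from $G$ costs at most $\Psi^2$ samples from $G^2$ on average, and on grid graphs the cover loses at most a constant factor per frustrated face, in any field, up to a sharp threshold at the Ising critical point.

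## 1 Introduction

Attractive graphical models are among the best understood models in approximate inference. Their most likely configurations can be found by graph cuts, and their Bethe partition functions are lower bounds [1]. Ruozzi and Jebara [2] brought these tools to models with frustrated cycles by constructing a 2-cover $G^2$ that is attractive after a change of variables. They proved that $\sqrt{Z(G^2)}\ge Z(G)$. Zhao [3] had obtained this inequality for independent sets, and Csikvári [4] later identified the best 2-cover for several families of non-binary models.

These results give the sign of the error but not its size. Under the heading of field independence, Ruozzi and Jebara show that, for strictly positive edge potentials, the error vanishes in every external field exactly when no cycle is frustrated. This suggests a quantitative question. *With the edge potentials fixed, how loose can the choice of external field make the bound?*

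The question arises whenever one model is reused with different evidence, since evidence enters through the field. The answer is not clear in advance: in a frustrated model, a field can strengthen a correlation by suppressing one of two paths whose effects cancel. The only earlier upper bound that we know is the trivial one, which is exponential in the total weight of the repulsive edges.

In this work, we determine the logarithm of the worst gap to within a factor of two, for all graphs and all interaction strengths. The answer depends on a single zero-field quantity, the probability that a ferromagnetic random-cluster sample contains no frustrated cycle. Our proof builds on the work of Ding, Song, and Sun [5], who showed that boundary influence in an attractive model is largest at zero field. Their inequality has recently been extended to other single-spin distributions [6, 7]. Those results compare a ferromagnet with itself. Our problem has a frustrated partition function in the denominator, and the inequality that solves it contains that of [5] as an infinitesimal case.

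We then apply the bound to the Bethe approximation, to sampling, and to frustrated grid graphs, where it takes a closed form.

## 2 Prerequisites

We first fix a parametrization of the model and its cover, and recall two classical correlation inequalities.

### 2.1 Couplings and External Fields

Let $G=(V,E)$ be a finite graph. Up to a constant factor, a pairwise binary model on $G$ with strictly positive potentials has the form
$$f(x)=\exp\big(\mathcal H_J(x)+g\cdot x\big),\qquad \mathcal H_J(x)=\sum_{(i,j)\in E}J_{ij}x_ix_j,\qquad x\in\{\pm1\}^V.$$
The edge potentials determine the *couplings* $J$. As the vertex potentials vary, the *field* $g$ ranges over $\mathbb R^V$. We discard edges with $J_{ij}=0$ and write $Z(J,g)=\sum_x f(x)$.

A cycle is *frustrated* if it has an odd number of negative couplings, and an edge set is *balanced* if it contains no frustrated cycle. *Switching* a vertex $w$ negates $g_w$ and all couplings at $w$. A balanced model can be switched to one with $J\ge0$.

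### 2.2 The Attractive 2-Cover

The cover $G^2$ has two variables $x_i,y_i$ for each $i\in V$. A positive edge contributes $J_{ij}(x_ix_j+y_iy_j)$ to the logarithm of its weight $f_2(x,y)$, a negative edge contributes $J_{ij}(x_iy_j+y_ix_j)$, and the field contributes $g\cdot(x+y)$. In the variables $(x,-y)$ all couplings are positive, so $f_2$ is log-supermodular in those variables.

With $u=(x+y)/2$ and $v=(x-y)/2$,
$$f_2(x,y)=e^{2\mathcal H_J(u)+2g\cdot u+2\mathcal H_{|J|}(v)},\qquad f(x)f(y)=e^{2\mathcal H_J(u)+2g\cdot u+2\mathcal H_{J}(v)}.\tag{1}$$
We study the *gap*
$$R(J,g)=\frac{Z(G^2)}{Z(G)^2}=\frac{\sum_{x,y}f_2(x,y)}{Z(J,g)^2}.$$
Switching $w$ does not change the gap: substitute $u_w\mapsto-u_w$ in the numerator and $x_w\mapsto -x_w$ in the denominator. In particular, $R=1$ for balanced models.

**Theorem 2.1** (Ruozzi and Jebara [2]). *For all $J$ and $g$, $R(J,g)\ge1$.*

### 2.3 Correlation Inequalities

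The *FKG inequality* [8] states that increasing functions are nonnegatively correlated under any log-supermodular distribution on $\{\pm1\}^n$.

*Griffiths' inequality*, in the comparison form due to Ginibre [9], states that if $K\ge|J|$ and $k\ge|h|$ coordinatewise, then for all $C\subseteq V$,
$$\Big|\Big\langle\prod_{i\in C}x_i\Big\rangle_{J,h}\Big|\le\Big\langle\prod_{i\in C}x_i\Big\rangle_{K,k}.$$
Here $\langle\cdot\rangle_{J,h}$ is expectation in the model with couplings $J$ and field $h$. Letting fields tend to $+\infty$ gives the same comparison when a set $B$ is pinned to $+1$ on the left and a set $A\supseteq B$ is pinned to $+1$ on the right.

## 3 The Worst External Field

Comparing the two weights in (1) term by term gives the trivial bound
$$R(J,g)\le\exp\Big(4\sum_{J_{ij}<0}|J_{ij}|\Big).\tag{2}$$
This charges for each negative edge even if every frustrated cycle is long and weak. In this section, we identify the correct measure of frustration.

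### 3.1 The Frustration Ratio

**Definition 3.1.** *The **frustration ratio** of the couplings $J$ is $\Psi(J)=Z(|J|,0)/Z(J,0)$.*

This ratio has a standard interpretation in the random-cluster model [10, 11]. Put $p_e=1-e^{-2|J_e|}$, and let $\varphi_{|J|}$ be the distribution on edge sets $\omega\subseteq E$ proportional to
$$2^{\kappa(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e),$$
where $\kappa(\omega)$ counts the components of $(V,\omega)$.

**Lemma 3.2.** *We have $1/\Psi(J)=\varphi_{|J|}(\omega\text{ is balanced})$. With the signs fixed, $\Psi$ is nondecreasing in each $|J_e|$. In particular, deleting edges or vertices cannot increase $\Psi$.*

*Proof.* Expand the product over $e=(i,j)$ of
$$e^{J_ex_ix_j}=e^{|J_e|}\big(1-p_e+p_e\mathbf 1\{J_ex_ix_j>0\}\big).\tag{3}$$
The constraints on the edges of $\omega$ have $2^{\kappa(\omega)}$ solutions if $\omega$ is balanced and none otherwise. This proves the first claim. The derivative of $\log\Psi$ in $|J_e|$ is $\langle x_ix_j\rangle_{|J|,0}-\operatorname{sgn}(J_e)\langle x_ix_j\rangle_{J,0}$, which is nonnegative by Griffiths' inequality. $\square$

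Since $\varphi_{|J|}$ can be approximately sampled in polynomial time [12], $\Psi$ can be estimated in time polynomial in the size of the model and in $\Psi$.

### 3.2 A Reverse Inequality for $G^2$

Our main result is that the frustration ratio controls the gap in all fields at once.

**Theorem 3.3.** *For every graph and all couplings $J$,*
$$\Psi(J)\;\le\;R(J,0)\;\le\;\sup_{g}R(J,g)\;\le\;\Psi(J)^2.$$
*Consequently, in every external field,*
$$\frac{\sqrt{Z(G^2)}}{\Psi(J)}\le Z(G)\le\sqrt{Z(G^2)}\qquad\text{and}\qquad R(J,g)\le R(J,0)^2.$$

The proof appears in Appendix B. The lower bound is a short application of the FKG inequality, and the substance of the theorem is the upper bound.

By Lemma 3.2, $\Psi>1$ exactly when some cycle is frustrated. Theorem 3.3 is therefore a quantitative form of the field independence theorem of [2]. For example, along any sequence of couplings, the cover estimates $\log Z$ to within $O(1)$, or to within $o(|V|)$, uniformly over all fields if and only if it does so at zero field.

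### 3.3 Pinned Vertices

We obtain the upper bound from a stronger statement in which some vertices take opposite values on the two sheets. For $A,B\subseteq V$, define
$$N(A)=\sum_{x_A=1,\;y_A=-1}f_2(x,y),\qquad Q(B)=\sum_{x_B=1,\;y_B=-1}f(x)f(y),$$
$$F(A)=\sum_{x_A=1}e^{\mathcal H_{|J|}(x)},\qquad S(B)=\sum_{x_B=1}e^{\mathcal H_J(x)}.$$
Only $N$ and $Q$ depend on the field.

**Theorem 3.4.** *For all $J$, all $g$, and all $B\subseteq A\subseteq V$,*
$$\sqrt{\frac{N(A)}{Q(B)}}\le\frac{F(A)}{S(B)}.$$

See Appendix A for the proof. From Ding, Song, and Sun [5], it borrows the idea of writing a boundary interaction as a mixture of an absent one and an infinite one while adjusting the field. It also conditions on single vertices, as Weller and Jebara [13] do for the Bethe approximation. Two further ideas handle frustration. We tune the field so that the mixture bounds the *square root* of $N$, and we allow $A$ to be larger than $B$, which supplies an extra induction hypothesis.

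To recover the inequality of [5], take $J\ge0$ and vectors $k\ge|h|$. Add two vertices, joined to each $i\in V$ with couplings $(k_i+h_i)/2$ and $-(k_i-h_i)/2$ respectively. With $A=B$ equal to this pair, Theorem 3.4 reads
$$\frac{Z(J,g+k)\,Z(J,g-k)}{Z(J,g+h)\,Z(J,g-h)}\le\frac{Z(J,k)^2}{Z(J,h)^2}.$$
If $h\ge0$, then equality holds at $k=h$. The right derivative in $k_o$ at that point gives $\langle x_o\rangle_{J,g+h}-\langle x_o\rangle_{J,g-h}\le2\langle x_o\rangle_{J,h}$, which is Theorem 1.1 of [5].

We record one identity for later use. Fix a vertex $w$, let $\mu_s$ be the probability that $x_w=s$ in $G$, and let $R_s$ be the gap of $G-w$ in the field $(g_j+sJ_{wj})_{j\ne w}$. Splitting $Z(G^2)$ according to $(x_w,y_w)$ and using (1) gives
$$R(J,g)=\mu_+^2R_++\mu_-^2R_-+2\mu_+\mu_-\frac{N(\{w\})}{Q(\{w\})}.\tag{4}$$

## 4 Properties of the Bound

We now examine the sharpness of Theorem 3.3 and its consequences for inference on the cover.

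### 4.1 Sharpness

A model is *almost balanced* if deleting some vertex makes it balanced [14]. For these models, we can find the worst field exactly.

**Proposition 4.1.** *If the model is almost balanced, then $\sup_gR(J,g)=R(J,0)=(1+\Psi^2)/2$.*

*Proof.* Suppose $G-w$ is balanced, and switch so that every negative edge is incident to $w$. Then $R_\pm=1$ in (4). Spin-flip symmetry gives $F(\{w\})/S(\{w\})=\Psi$, so Theorem 3.4 yields
$$R\le1+2\mu_+\mu_-(\Psi^2-1)\le(1+\Psi^2)/2.$$
At $g=0$ we have $\mu_\pm=1/2$ and $Q(\{w\})=S(\{w\})^2$. Also $N(\{w\})=F(\{w\})^2$ by (1), because $\mathcal H_J(u)=\mathcal H_{|J|}(u)$ when $u_w=0$. Equality follows. $\square$

A single frustrated cycle is almost balanced and has $\Psi=(1+t)/(1-t)$ with $t=\prod_e\tanh|J_e|$, so it realizes every value $\Psi>1$. The upper bound $\Psi^2$ is thus within a factor of two of the best possible function of $\Psi$. A disjoint union of $m$ cycles, each with ratio $\Psi^{1/m}$, has worst gap $((1+\Psi^{2/m})/2)^m$, which tends to $\Psi$. Hence the lower bound cannot be improved.

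We do not know whether zero field is exactly the worst field for every model.

### 4.2 Other Covers and the Bethe Partition Function

Ruozzi [1] proved that $Z(H)\le Z(G)^M$ for every $M$-cover $H$ of an attractive model, and deduced that the Bethe partition function satisfies $Z_{\mathrm B}(G)\le Z(G)$. Theorem 3.3 extends both statements to arbitrary signs.

**Corollary 4.2.** *In every field, every $M$-cover $H$ of $G$ satisfies $Z(H)\le(\Psi Z(G))^M$. Moreover,*
$$Z_{\mathrm B}(G)\le\sqrt{Z_{\mathrm B}(G^2)}\le\Psi Z(G).$$

*Proof.* The attractive cover $H^2$ is an $M$-cover of $G^2$. Theorem 2.1, Ruozzi's theorem, and Theorem 3.3 give in turn $Z(H)^2\le Z(H^2)\le Z(G^2)^M\le(\Psi Z(G))^{2M}$. For the second claim, use $Z_{\mathrm B}(G)^2\le Z_{\mathrm B}(G^2)\le Z(G^2)$, which is part of inequality (1) of [2]. $\square$

The estimate $\sqrt{Z_{\mathrm B}(G^2)}$ proposed in [2] therefore never overshoots by more than a factor of $\Psi$.

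### 4.3 Sampling and Marginals

The gap is also the cost of converting samples from the cover into samples from the original model. The conversion combines the swapping argument of Zhao [3] with two-replica clusters in the style of Chayes, Machta, and Redner [15].

1. Draw $(x,y)$ from $G^2$. Form $u$ and $v$, and let $D=\{i:v_i\ne0\}$.
2. Place each edge with $v_iv_j=1$ in a set $\omega$, independently with probability $1-e^{-4|J_{ij}|}$. Reject if $\omega$ is not balanced.
3. Choose $v'\in\{\pm1\}^D$ uniformly subject to $J_{ij}v_i'v_j'>0$ on $\omega$, and extend it by zero. Output $u+v'$ and $u-v'$.

**Corollary 4.3.** *In every field, this procedure accepts with probability $1/R\ge\Psi^{-2}$, and its output is a pair of independent exact samples from $G$. The singleton marginals of $G$ and $G^2$ differ by at most $1-\Psi^{-2}$.*

*Proof.* Given $u$, the vector $v_D$ is a zero-field model on $G[D]$ with couplings $2|J|$, so $\omega$ has the corresponding random-cluster law. Step 3 selects each admissible $v'$ with probability $2^{-\kappa(\omega)}$, where components are counted in $D$. Summing over $\omega$ with (3), applied to $2J$, shows that the probability of accepting with a given $(u,v')$ is
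$$\frac{e^{2\mathcal H_J(u)+2g\cdot u+2\mathcal H_J(v')}}{Z(G^2)}=\frac{f(u+v')f(u-v')}{Z(G^2)}.$$
With Theorem 3.3, this proves the first claim. The marginal at $i$ in $G^2$ is the mean of $(1+u_i)/2\in[0,1]$. The marginal in $G$ is the same mean conditioned on acceptance, which proves the second claim. $\square$

Liu and Yin [16, Theorem 1.2] recently gave algorithms for positive log-supermodular weights on $n$ variables whose values are rational and computable in polynomial time. They approximate the partition function to relative error $\epsilon$, and sample to total variation error $\eta$, in time $\exp(O(n^{1/3}\log^{4/3}n))\operatorname{poly}(1/\epsilon,\log(1/\eta))$.

Corollary 4.3 carries their counting result over to frustrated models with rational potentials of polynomial bit length. Given a bound $\bar\Psi\ge\Psi$, we estimate $Z(G^2)$, and then estimate the acceptance probability from $O(\bar\Psi^2/\epsilon^2)$ trials with $\eta=\epsilon/\bar\Psi^{2}$. This approximates $Z(G)$ to relative error $O(\epsilon)$ in any field, and the running time grows by only a factor of $\operatorname{poly}(\bar\Psi,1/\epsilon)$.

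## 5 Grid Graphs

Frustrated grids are one of the test cases in [2]. For them, planar duality makes our bound explicit. Call a unit square *frustrated* if its boundary cycle is, and let $\beta_c=\frac12\log(1+\sqrt2)\approx0.4407$ be the critical coupling of the square lattice.

**Theorem 5.1.** *Let $G$ be a rectangular grid with $m$ frustrated squares and $|J_e|\le\beta<\beta_c$ on all edges. In every external field,*
$$1\le\frac{\sqrt{Z(G^2)}}{Z(G)}\le\big(1-\sinh^42\beta\big)^{-m/8}.$$
*The threshold is sharp. For each $\beta\ge\beta_c$, the ratio is unbounded over grids with $|J_e|=\beta$, zero field, and one frustrated square.*

The proof is given in Appendix C. At $\beta=0.3$, for instance, each frustrated square costs a factor of less than $1.023$, whatever the size of the grid and whatever the field. By contrast, if a single frustrated square lies at distance $L$ from the boundary, then every switching leaves at least $L$ negative edges, and the bound (2) grows exponentially in $L$.

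# Supplemental Appendix

Throughout, $A+w$ denotes $A\cup\{w\}$.

## A Proof of Theorem 3.4

*Proof.* We use induction on $|E|+|V\setminus B|$, proving the claim for all couplings, all fields, and all $A\supseteq B$ simultaneously.

If $B=V$, then each of the four sums has a single term. In $N$ and $Q$ that term has $u=0$ and $v=\mathbf 1$, so (1) gives equality. From now on, assume $B\ne V$.

**Case 1: an edge $e=(z,w)$ joins some $z\in B$ to some $w\notin B$.**

Switching $w$ preserves all four sums. For $Q(B)$ and $S(B)$, negate the variables at $w$. For $N(A)$, negate $u_w$, which preserves the constraint $v_A=1$. The sum $F(A)$ depends only on $|J|$. We may therefore assume that $k:=J_e>0$.

As $z$ is pinned, $e$ contributes the factor $e^{kx_w}e^{-ky_w}$ to both $N(A)$ and $Q(B)$. For $t\in[-k,k]$, put
$$\lambda_+=e^{2(k-t)}-1\ge0,\qquad\lambda_-=e^{2(k+t)}-1\ge0.$$
Checking the two values of each variable gives
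$$\begin{aligned}e^{kx_w}&=e^{-(k-t)}\,e^{tx_w}\big(1+\lambda_+\mathbf 1\{x_w=1\}\big),\\ e^{-ky_w}&=e^{-(k+t)}\,e^{ty_w}\big(1+\lambda_-\mathbf 1\{y_w=-1\}\big).\end{aligned}\tag{5}$$
Let primes refer to the model in which $e$ is deleted and $t$ is added to $g_w$. Define the positive numbers
$$\begin{aligned}c_0&=\sqrt{N'(A)},&d_0&=\sqrt{Q'(B)},&a_0&=F'(A),&b_0&=S'(B),\\ c_1&=\sqrt{N'(A+w)},&d_1&=\sqrt{Q'(B+w)},&a_1&=F'(A+w),&b_1&=S'(B+w).\end{aligned}$$
Everything below remains valid if $w\in A$.

*The numerator.* Let $X$ and $Y$ be the parts of the sum $N'(A)$ with $x_w=1$ and with $y_w=-1$, respectively. By (5),
$$e^{2k}N(A)=c_0^2+\lambda_+X+\lambda_-Y+\lambda_+\lambda_-c_1^2.$$
Both $X$ and $Y$ are positive and continuous in $t$. Thus $\lambda_+X-\lambda_-Y$ is positive at $t=-k$ and negative at $t=k$. Fix a value of $t$ at which it vanishes, and set $\lambda=\sqrt{\lambda_+\lambda_-}$. Then $\lambda_+X+\lambda_-Y=2\lambda\sqrt{XY}$.

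The events $\{x_w=1\}$ and $\{y_w=-1\}$ are increasing in $(x,-y)$, and pinning preserves log-supermodularity. The FKG inequality gives $XY\le c_0^2c_1^2$, and hence
$$e^k\sqrt{N(A)}\le c_0+\lambda c_1.\tag{6}$$

*The denominator.* Let $Z'_\pm(B)=\sum_{x_B=\pm1}f'(x)$, so that $Q'(B)=Z'_+(B)Z'_-(B)$. By (5),
$$e^{2k}Q(B)=\big(Z'_+(B)+\lambda_+Z'_+(B+w)\big)\big(Z'_-(B)+\lambda_-Z'_-(B+w)\big).$$
The Cauchy–Schwarz inequality gives
$$e^k\sqrt{Q(B)}\ge d_0+\lambda d_1.\tag{7}$$

*The zero-field ratio.* Put $\Lambda=e^{2k}-1$ and
$$\rho(s)=\frac{a_0+sa_1}{b_0+sb_1},\qquad s\ge0.$$
The first line of (5), taken at $t=0$, shows that $F(A)/S(B)=\rho(\Lambda)$. For our chosen $t$,
$$\lambda^2=e^{4k}-2e^{2k}\cosh2t+1\le\Lambda^2.$$
The ratio $a_1/a_0$ is the zero-field probability that $x_w=1$ on $G-e$ with couplings $|J|$ and $A$ pinned. The ratio $b_1/b_0$ is the same probability with couplings $J$ and $B$ pinned. Since $B\subseteq A$, Griffiths' inequality gives $a_1/a_0\ge b_1/b_0$. Therefore $\rho$ is nondecreasing.

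*Combining the bounds.* The primed model has one edge fewer. Applying the induction hypothesis to it with the three pairs $(A,B)$, $(A+w,B)$, and $(A+w,B+w)$ yields
$$c_0\le r_0a_0,\qquad c_1\le r_0a_1,\qquad c_1\le r_1a_1,\qquad\text{where }r_i=d_i/b_i.$$
Let $r=\min\{r_0,r_1\}$. Then $c_1\le ra_1$ and $d_1\ge rb_1$. By (6) and (7),
$$\sqrt{\frac{N(A)}{Q(B)}}\le\frac{c_0+\lambda c_1}{d_0+\lambda d_1}\le\frac{r_0a_0+\lambda ra_1}{r_0b_0+\lambda rb_1}=\rho\Big(\frac{\lambda r}{r_0}\Big)\le\rho(\Lambda)=\frac{F(A)}{S(B)}.$$

**Case 2: no edge joins $B$ to $V\setminus B$, and $A\ne B$.**

Choose $w\in A\setminus B$. Negating all variables outside $B$ shows that $S(B)=2S(B+w)$. Let $\mu_\pm$ be the marginal probabilities at $w$ in the model induced on $V\setminus B$. Then $Q(B+w)=\mu_+\mu_-Q(B)\le Q(B)/4$. The induction hypothesis for $(A,B+w)$ gives
$$\sqrt{\frac{N(A)}{Q(B)}}\le\frac12\sqrt{\frac{N(A)}{Q(B+w)}}\le\frac{F(A)}{2S(B+w)}=\frac{F(A)}{S(B)}.$$

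**Case 3: no edge joins $B$ to $V\setminus B$, and $A=B$.**

All four sums factor over $B$ and $V\setminus B$, and the factors from $B$ satisfy the claim with equality. Deleting $B$ does not increase the induction parameter, so we may assume that $A=B=\emptyset$. The claim is then $R(J,g)\le\Psi(J)^2$.

Choose any vertex $w$. Identity (4) expresses $R(J,g)$ as a convex combination of $R_+$, $R_-$, and $N(\{w\})/Q(\{w\})$. By the induction hypothesis, $R_\pm$ is at most the squared frustration ratio of $G-w$, which is at most $\Psi(J)^2$ by Lemma 3.2. By the induction hypothesis for the pair $(\{w\},\{w\})$ and spin-flip symmetry,
$$\frac{N(\{w\})}{Q(\{w\})}\le\frac{F(\{w\})^2}{S(\{w\})^2}=\Psi(J)^2.$$
Thus $R(J,g)\le\Psi(J)^2$, and the induction is complete. $\square$

## B Proof of Theorem 3.3

*Proof.* The upper bound is Theorem 3.4 with $A=B=\emptyset$. It remains to show that $R(J,0)\ge\Psi(J)$.

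For $D\subseteq V$, let $W(D)$ be the zero-field partition function of $G[D]$ with couplings $2|J|$, and let $q(D)W(D)$ be the one with couplings $2J$. By Lemma 3.2, $q$ is nonincreasing in $D$.

A pair $(x,y)$ is specified by its disagreement set $D$, together with $v\in\{\pm1\}^D$ and $u\in\{\pm1\}^{D^c}$. By (1),
$$\nu(D)=\frac{W(D)W(D^c)}{Z(|J|,0)^2}$$
is a probability distribution, and at zero field
$$\frac{Z(G^2)}{Z(|J|,0)^2}=\mathbb E_\nu[q(D^c)],\qquad\Psi^{-2}=\frac{Z(J,0)^2}{Z(|J|,0)^2}=\mathbb E_\nu[q(D)q(D^c)].\tag{8}$$

We claim that $\nu$ is log-supermodular. For $i\notin D$,
$$\frac{W(D+i)}{W(D)}=2\Big\langle\cosh\Big(\sum_{j\in D}2|J_{ij}|x_j\Big)\Big\rangle,$$
with the expectation taken in the model defining $W(D)$. The hyperbolic cosine expands into monomials in $x$ whose coefficients are nonnegative and nondecreasing in $D$. By Griffiths' inequality, the expectation of each monomial is also nonnegative and nondecreasing in $D$. The displayed ratio is therefore nondecreasing in $D$. It follows that $W(D)$, $W(D^c)$, and $\nu(D)$ are log-supermodular functions of $D$.

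Now $q(D)$ is nonincreasing, $q(D^c)$ is nondecreasing, and the two have the same mean under $\nu$. The FKG inequality and (8) give $\Psi^{-2}\le\mathbb E_\nu[q(D^c)]^2$. Hence $R(J,0)=\Psi^2\,\mathbb E_\nu[q(D^c)]\ge\Psi$. $\square$

## C Proof of Theorem 5.1

*Proof.* By Theorems 2.1 and 3.3, the first claim reduces to a bound on $\Psi$. By Lemma 3.2, we may assume that $|J_e|=\beta$ on all edges.

We use the duality of Kadanoff and Ceva [17]. Expanding $e^{J_ex_ix_j}=\cosh\beta\,(1+x_ix_j\tanh J_e)$ gives
$$\frac1\Psi=\frac{\sum_\gamma(\tanh\beta)^{|\gamma|}\prod_{e\in\gamma}\operatorname{sgn}J_e}{\sum_\gamma(\tanh\beta)^{|\gamma|}},$$
where $\gamma$ ranges over the edge sets in which every degree is even.

These sets are in bijection with assignments $\tau$ of $\pm1$ to the faces, with the outer face fixed to $+1$: the set $\gamma$ consists of the edges that separate unequal faces. Let $\mathcal F$ be the set of frustrated squares. Since $\gamma$ is the sum modulo two of the boundaries of the squares with $\tau_a=-1$, its sign is $\prod_{a\in\mathcal F}\tau_a$. Therefore
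$$\frac1\Psi=\Big\langle\prod_{a\in\mathcal F}\tau_a\Big\rangle^+.$$
The expectation is in the Ising model on the dual grid with plus boundary condition and coupling $\beta^*$, where $e^{-2\beta^*}=\tanh\beta$. Equivalently, $\sinh2\beta\,\sinh2\beta^*=1$.

Griffiths' second inequality [9] states that, for nonnegative couplings and fields, any two products of spins are nonnegatively correlated. It gives $1/\Psi\ge\prod_{a\in\mathcal F}\langle\tau_a\rangle^+$. As the boundary recedes from $a$, the factor $\langle\tau_a\rangle^+$ decreases to the spontaneous magnetization $m^*(\beta^*)$. By the Onsager–Yang formula [18, 19],
$$m^*(\beta^*)=\begin{cases}\big(1-(\sinh2\beta^*)^{-4}\big)^{1/8}&\text{if }\beta^*>\beta_c,\\[2pt]0&\text{if }\beta^*\le\beta_c.\end{cases}$$
If $\beta<\beta_c$, then $\beta^*>\beta_c$, and so $\Psi\le(1-\sinh^42\beta)^{-m/8}$.

If $\beta\ge\beta_c$, take a square grid and make negative exactly the edges crossed by a dual path from a central square $a$ to the outer face. Then $\mathcal F=\{a\}$. As the grid grows, $1/\Psi=\langle\tau_a\rangle^+\to m^*(\beta^*)=0$. The lower bound of Theorem 3.3 gives $R(J,0)\ge\Psi\to\infty$. $\square$
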